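# The Cost of Estimating Stream Expression Cardinalities without a Shared Hash Function

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Sketches for the cardinality of a set expression over distributed streams, such as the proportional-union method of Chen, Cao and Bu, require every node to use the same hash function. In this paper we study the memory needed when the nodes share only $\ell$ random bits, possibly none. Let $N$ bound the cardinality of the union, let the expression have at least $pN$ elements, let $\delta$ be the relative error, and put $m=\delta^{-2}p^{-1}$. For any fixed number $J\ge2$ of streams, we prove that sketches for their intersection need
$$\Omega\big(m^{1/J}(N/2^\ell)^{1-1/J}\log(1/p)\big)$$
bits, provided that $\delta$, $p$ and $m/N$ are below a constant depending on $J$ and the domain has at least $Np^{-1/(J-1)}$ elements. For $\ell=0$, independent sampling attains this bound on domains of that size. For fixed small $\delta$ and $p$ and a domain of size $\Theta(N)$, we also show that the optimal memory for every fixed expression of polynomial degree $d\ge2$ is $\Theta(1+(N/2^\ell)^{1-1/d})$. In this setting, the earlier lower bounds known to us stop at $\sqrt N$.

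## 1. INTRODUCTION

The monitors of a large network each see a stream of flow identifiers. Many questions about the traffic ask for the cardinality of a set expression $\mathcal S$ formed from these streams $\mathcal T_1,\dots,\mathcal T_J$ by unions, intersections and differences. For example, $|\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3|$ counts the flows that cross three given links. Since the streams are too large to ship, each node sends a sketch to a collector, which computes an estimate.

Chen, Cao and Bu [6] showed that about $m=\delta^{-2}p^{-1}$ buckets per stream give relative standard error $\delta$ for any expression that holds a proportion $p$ of the union. Neither the form of the expression nor the number of streams enters this count. Their estimator exploits the correlation between the sketches, which exists because all nodes use the same hash functions. They assume ideal hash functions and leave the cost of the seed unanalyzed. Later sketches [8, 10, 21] also rely on a common hash function.

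We ask how far this assumption can be weakened. The question matters when the sketches are built by separate operators, or when the traffic may depend on any value agreed in advance. Gibbons and Tirthapura [12] showed that independent sampling needs polynomial space where coordinated sampling needs logarithmic space. This leaves open whether some other uncoordinated sketch does much better than sampling.

For two streams and fixed accuracy, the answer follows from the $\Theta(\sqrt N)$ complexity of equality in the private-coin simultaneous message model [3, 4, 18]. For three streams, sampling uses $N^{2/3}$ bits, while the multiparty extension of the lower bound [11] still gives $\sqrt N$. The difficulty is that no fixed input distribution is hard: against a fixed distribution, the nodes could hard-wire one good hash function. The hard inputs must be built from the sketching scheme itself.

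### 1.1 Our Contributions

Let the number of streams $J$ be fixed, let $M$ be the domain size, and suppose that the nodes share $\ell$ random bits.

1. For the intersection of $J\ge2$ streams, we prove a lower bound of $\Omega(m^{1/J}(N/2^\ell)^{1-1/J}\log(1/p))$ bits. It holds for arbitrary sketches and estimators when $\delta$, $p$ and $m/N$ are small enough and $M\ge Np^{-1/(J-1)}$ (Theorem 4). In this range, with $\ell=0$, independent sampling is optimal within a constant factor if $M\le Np^{-O(1)}$, and within a factor $O(\log N)$ if $M\le N^{O(1)}$.

2. For fixed small $\delta,p$ and $M=\Theta(N)$, we determine the optimal memory for every expression of degree $d\ge2$ and every seed length. It is $\Theta(1+(N/2^\ell)^{1-1/d})$ (Corollary 1). In particular, counting the distinct elements in a union of $J\ge2$ streams without shared randomness takes $\Theta(N^{1-1/J})$ bits.

3. We give a procedure that turns any scheme with short sketches into inputs on which it fails (Theorem 3). The procedure increases the intersection in many small steps, each along a direction in which the sketches have little Fisher information.

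The upper bounds use standard techniques, and our contribution is the lower bounds. They require $\delta$ to be small in terms of $J$. Section 5.2 shows that some such restriction is necessary for the second result.

### 1.2 Paper Outline

Section 2 defines the model and the degree of an expression. Section 3 analyzes independent sampling, and Section 4 proves the lower bounds. Section 5 compares the results with earlier work, and Section 6 concludes. The remaining proofs are in the appendix.

### 1.3 Notations

We write $[n]=\{1,\dots,n\}$ and use $\log$ for base 2. Relative entropy $\mathrm{KL}$ is measured in nats. For a real random variable, $\|Z\|_r=(\mathrm E|Z|^r)^{1/r}$, and for a vector, $\|\cdot\|$ is the Euclidean norm. We write $A\preceq B$ if $B-A$ is positive semidefinite. Unless stated otherwise, the positive constants $c,C$ and those in asymptotic notation depend only on the number of streams.

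## 2. PRELIMINARIES

### 2.1 Sketching Schemes with a Shared Seed

We identify a stream with its set of distinct elements in $[M]$. A *scheme* uses a shared seed $\omega$, uniform on $[R]$ with $R=2^\ell$. Node $j$ also has its own randomness $\xi_j$, which may contain ideal hash functions. The variables $\omega,\xi_1,\dots,\xi_J$ are independent of each other and of the streams.

Node $j$ computes a sketch $Y_j=Y_j(\mathcal T_j,\xi_j,\omega)$ of $s\ge1$ bits. The collector computes an estimate from its *view*
$$(\omega,V_1,\dots,V_J),\qquad V_j=(\xi_j,Y_j).$$
Thus the collector knows every hash function free of charge. We place no limit on computation. A streaming algorithm with $s$ bits of memory gives such a scheme if its input is presented in increasing order.

Fix $N\le M$ and $\delta,p\in(0,1)$, all known in advance. A scheme is *accurate* for $\mathcal S$ if, whenever $|\cup_j\mathcal T_j|\le N$ and $|\mathcal S|\ge pN$, its estimate is within $\delta|\mathcal S|$ of $|\mathcal S|$ with probability at least $2/3$. A relative standard error of $\delta/\sqrt3$ implies this. The following standard lemma is proved in the appendix.

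**LEMMA 1.** *For every $\epsilon>0$, the failure probability of an accurate scheme can be reduced to $\epsilon$ without lengthening the seed, by multiplying $s$ by a factor depending only on $\epsilon$.*

### 2.2 The Degree of a Set Expression

Membership in $\mathcal S$ is a Boolean function of membership in the streams. The unique multilinear polynomial of this function gives
$$|\mathcal S|=\sum_{\emptyset\ne A\subseteq[J]}\beta_A\,\Big|\bigcap_{j\in A}\mathcal T_j\Big|,\tag{1}$$
with integers $|\beta_A|\le2^J$. The *degree* of $\mathcal S$ is the largest $|A|$ with $\beta_A\ne0$.

Degrees add when two nonconstant expressions on disjoint sets of streams are combined by $\cup$, $\cap$ or $\setminus$. Hence an expression that mentions each of $J$ streams once has degree $J$. An expression of degree below 2 is empty or equals a single stream, so we assume throughout that the degree is at least 2.

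## 3. INDEPENDENT SAMPLING METHOD

### 3.1 Sampling without a Shared Seed

**Algorithm 1** Sketch of $\mathcal T_j$ at rate $\rho$

1. Use $\xi_j$ to select a set $B_j\subseteq[M]$ that contains each element independently with probability $\rho$.
2. Maintain $\mathcal T_j\cap B_j$, encoded as a subset of $B_j$.
3. Report failure if $|B_j|>40J\rho M$ or $|\mathcal T_j\cap B_j|>40J\rho N$.

**THEOREM 1.** *Let $\mathcal S$ be an expression of degree $d$ over $J$ streams. There is a one-pass accurate scheme with $\ell=0$, failure probability at most $1/10$, and*
$$s=O\Big(\min\big\{m^{1/J}N^{1-1/J},\ (m/p)^{1/d}N^{1-1/d}\big\}\cdot\log(2M/N)\Big).$$

PROOF. By Markov's inequality, the probability that some node reports failure is at most $1/20$. The sketch has at most $1+(eM/N)^{40J\rho N}$ values. It therefore takes $O(\rho N\log(2M/N))$ bits when $\rho N\ge1$. If $\rho=1$, both estimators below are exact.

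The collector can compute $\rho^{-J}|\mathcal S\cap B_1\cap\dots\cap B_J|$. This is unbiased and has variance at most $\rho^{-J}|\mathcal S|$. With $\rho=\min\{1,(20m/N)^{1/J}\}$, Chebyshev's inequality bounds its failure probability by $1/20$.

Alternatively, it can replace each intersection size in Equation 1 by $\rho^{-|A|}|\bigcap_{j\in A}(\mathcal T_j\cap B_j)|$. The result is unbiased and has variance $O(\rho^{-d}N)$. Now $\rho=\min\{1,(Cm/(pN))^{1/d}\}$ suffices. □

The proof uses only pairwise independence within each node. Storing and sending the hash functions would therefore add $O(\log M)$ bits.

### 3.2 Sampling with a Shared Seed

A seed lets the nodes restrict attention to a common part of the domain before they sample. The proof of the resulting bound is in the appendix.

**THEOREM 2.** *Let $\kappa=\delta^{-2}\log(2M/(pN))$. With $\ell$ shared bits there is a one-pass accurate scheme that satisfies the memory bound of Theorem 1, with $N$ replaced inside the braces by*
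$$\tilde N=\min\{N,\ m+\kappa N/2^\ell\}.$$

## 4. EFFICIENCY OF THE INDEPENDENT SAMPLING METHOD

In this section we compare sampling with all other schemes. We first construct the hard inputs, and then apply them to intersections and to general expressions.

### 4.1 Inputs Adapted to a Scheme

Consider $d\ge2$ nodes and integers $n$ and $q\ge4d$. Node $j$ receives a word $x_j\in[q]^n$, which stands for the stream $\{(i,x_j(i)):i\in[n]\}$ over the domain $\mathcal D=[n]\times[q]$. Let $X_j\in\{0,1\}^{\mathcal D}$ be its indicator vector. The $q$ entries with first coordinate $i$ form *block* $i$. The intersection has cardinality
$$T=\sum_{a\in\mathcal D}\prod_{j=1}^dX_j(a).$$
Let $\mu_0$ be the law of independent uniform words. Under $\mu_0$, $T$ is binomial with mean $u=nq^{1-d}$.

**THEOREM 3.** *There is $\gamma\in(0,1/2]$, depending only on $d$, with the following property. For every scheme and every $\theta$ with $u^{-1/2}\le\theta\le\gamma$, there is a law $\mu$ of the words such that:*

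*(a) any $d-1$ of the words are independent and uniform;*

*(b) $\gamma\theta u\le T-u\le\theta u/\gamma$ with probability at least $\gamma$;*

*(c) the total variation distance $\tau$ between the collector's views under $\mu$ and $\mu_0$ satisfies*
$$\tau^2\le\gamma^{-1}\theta^2u\,R^{d-1}\Big(\frac{s}{n\log q}\Big)^d.$$

The idea is to run a node's algorithm many times in simulation and subtract from $X_j$ what these runs predict. One more run says little about the residual. We then correlate the residuals of the $d$ nodes. Put
$$\eta=(240d)^{-2},\qquad k=\lfloor\eta n\log q/s\rfloor+1 .$$

Suppose that the words are independent with laws $\pi_1,\dots,\pi_d$. We call this tuple of laws the *state*. Independently for each node, generate a *rehearsal* $G_j$ from $x_j$. It consists of:

- a set $\mathcal I_j$ containing each $i\in[n]$ independently with probability $\eta$, and the letters $x_j(i)$ for $i\in\mathcal I_j$;
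- a uniform number $g_j\in\{0,\dots,k-1\}$, and the records of $g_j$ runs of node $j$ on $x_j$.

Each run uses a fresh uniform seed and a fresh copy of $\xi_j$. Its record contains both of these and the resulting sketch. Define
$$H_j=X_j-\mathrm E[X_j\mid G_j],\qquad h_j(x)=\mathrm E[H_j\mid x_j=x],\qquad W=\sum_{a\in\mathcal D}\prod_{j=1}^dH_j(a).$$
All three depend on the state. Outside the support of $\pi_j$, set $h_j=0$. We take $\mu$ to be the output law of Algorithm 2, which uses the description of the scheme but not its actual random choices.

**Algorithm 2** Hard inputs for a given scheme

1. Start with every $\pi_j$ uniform, and repeat steps 2–4 a total of $L=\lceil\theta n\rceil$ times.
2. Compute $h_1,\dots,h_d$ for the current state.
3. Draw $i\in[n]$ uniformly. Independently for each $v\in[q]$, draw signs $\sigma_1(v),\dots,\sigma_d(v)$ uniformly subject to $\prod_j\sigma_j(v)=1$.
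4. For every $j$ and $x$, multiply $\pi_j(x)$ by $1+\frac12\sum_v\sigma_j(v)\,h_j(x)(i,v)$.
5. After the last repetition, output independent words $x_j\sim\pi_j$.

Let $\mathrm E_t$ denote expectation over the state after $t$ repetitions, the words drawn from that state, and their rehearsals.

**LEMMA 2.** *After $t$ repetitions, each $\pi_j$ is a probability distribution with $\pi_j(x)\le2^tq^{-n}$. For every function $\varphi$ of the words,*
$$\mathrm E_{t+1}\varphi-\mathrm E_t\varphi=\frac{\mathrm E_t[\varphi W]}{2^dn}.\tag{2}$$

PROOF. Each block of $h_j(x)$ is a difference of two probability vectors, so the factor in step 4 lies in $[0,2]$. Its mean under $\pi_j$ is 1 because $\mathrm EH_j=0$. This proves the first claim.

For nonempty $A\subseteq[d]$, the mean of $\prod_{j\in A}\sigma_j(v_j)$ is 1 if $A=[d]$ and all $v_j$ are equal, and is 0 otherwise. Averaging the product of the $d$ factors over step 3 therefore gives
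$$1+\frac1{2^dn}\sum_{a}\prod_jh_j(x_j)(a)=1+\frac{\mathrm E[W\mid x_1,\dots,x_d]}{2^dn}.\qquad\square$$

In statistical terms, $W$ is the score of the perturbation made by one repetition. We show that it is strongly correlated with $T$, while its conditional mean given the sketches is small.

For matrices indexed by $\mathcal D$, let
$$\Phi(A_1,\dots,A_d)=\sum_{a,b\in\mathcal D}\prod_jA_j(a,b).$$
This is the quadratic form of $A_1\otimes\dots\otimes A_d$ at the vector $\sum_ae_a^{\otimes d}$. Hence $\Phi$ is multilinear, and it is nonnegative and monotone on positive semidefinite matrices.

Fix a state. Let $V_j^w$ be the pair $(\xi_j,Y_j)$ from one further run with seed $w$ and fresh $\xi_j$. Put $D_j^w=\mathrm E[H_j\mid G_j,V_j^w]$ and
$$K_j^w=\mathrm E[D_j^w(D_j^w)^{\mathsf T}],\qquad\Sigma_j=\mathrm E[H_jH_j^{\mathsf T}],\qquad\Lambda_j=\mathrm{diag}(\mathrm EX_j).$$
The next three lemmas are proved in the appendix.

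**LEMMA 3.** *In every state, the matrix $\bar K_j=R^{-1}\sum_wK_j^w$ satisfies $\bar K_j\preceq\Lambda_j/(\eta k)$.*

**LEMMA 4.** *In every state reached within $\eta n$ repetitions, $\Phi(\Sigma_1,\dots,\Sigma_d)\ge4^{-d}u/2$.*

**LEMMA 5.** *Let $C_0=8\eta^{-3d}$. If $u\ge4$ and $t\le n/(2C_0)$, then*
$$\big(\mathrm E_t(T-u)^2\big)^{1/2}\le\sqrt u+C_0tu/n\le u .$$

PROOF OF THEOREM 3. Take $\gamma\le1/(4C_0)$. The hypothesis on $\theta$ gives $u\ge4$ and $\theta n\ge1$. Hence $L\le2\theta n\le n/(2C_0)\le\eta n$, and Lemmas 4 and 5 apply throughout.

(a) Suppose that $\varphi$ does not depend on $x_j$. Given the state, $H_j$ has mean zero and is independent of the other nodes, so $\mathrm E_t[\varphi W]=0$. By Equation 2, the mean of $\varphi$ never changes.

(b) Given the state, $\mathrm E[X_jH_j^{\mathsf T}]=\Sigma_j$. By independence of the nodes, $\mathrm E[TW]=\Phi(\Sigma_1,\dots,\Sigma_d)$. Equation 2 and Lemmas 4 and 5 now give
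$$\mathrm E_L(T-u)\ge8^{-d}\theta u/2,\qquad\mathrm E_L(T-u)^2\le(1+2C_0)^2\theta^2u^2.$$
Every random variable $Z$ with positive mean satisfies the Paley–Zygmund inequality $P(Z\ge\mathrm EZ/2)\ge(\mathrm EZ)^2/(4\mathrm EZ^2)$. Thus $T-u\ge8^{-d}\theta u/4$ with probability at least some $c_1(d)>0$. By Chebyshev's inequality, $T-u>\theta u/\gamma$ has probability at most $(1+2C_0)^2\gamma^2$. Part (b) follows for small enough $\gamma$.

(c) Given the state and $\omega$, the triples $(x_j,G_j,V_j)$ are independent. Therefore
$$W':=\mathrm E[W\mid\text{state},\ \omega,\ (G_j,V_j)_{j\le d}]=\sum_a\prod_jD_j^\omega(a).$$
Given the state, nonnegativity of $\Phi$ and Lemma 3 yield
$$\begin{aligned}
\mathrm EW'^2&=\frac1R\sum_w\Phi(K_1^w,\dots,K_d^w)\le\frac1R\sum_{w_1,\dots,w_d}\Phi(K_1^{w_1},\dots,K_d^{w_d})\\
&=R^{d-1}\Phi(\bar K_1,\dots,\bar K_d)\le\frac{R^{d-1}}{(\eta k)^d}\,\Phi(\Lambda_1,\dots,\Lambda_d)=\frac{R^{d-1}}{(\eta k)^d}\,\mathrm ET .
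\end{aligned}$$
Averaging over the state and using $\mathrm E_tT\le2u$ from Lemma 5, we get $\mathrm E_tW'^2\le2uR^{d-1}(\eta k)^{-d}$.

Let $\mathcal E$ be an event determined by the view, and let $\varphi$ be its probability given the words. Given the words, the view is independent of the state and the rehearsals. Hence
$$\mathrm E_t[\varphi W]=\mathrm E_t[1_{\mathcal E}W]=\mathrm E_t[1_{\mathcal E}W'].$$
Summing Equation 2 over $t<L$ and applying the Cauchy–Schwarz inequality gives
$$\tau\le2\theta\sqrt{2uR^{d-1}(\eta k)^{-d}}.$$
Since $k\ge\eta n\log q/s$, part (c) follows for small enough $\gamma$. □

### 4.2 Intersections of Multiple Streams

**THEOREM 4.** *For every $J\ge2$ there is $c>0$ with the following property. If $\delta,\ p,\ m/N\le c$ and $M\ge Np^{-1/(J-1)}$, then every accurate scheme for $\mathcal T_1\cap\dots\cap\mathcal T_J$ with $\ell$ shared bits has*
$$s\ge c\,m^{1/J}\,(N/2^\ell)^{1-1/J}\log(1/p).$$

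PROOF. Take $d=J$, $n=\lfloor N/J\rfloor$ and $q=\lfloor(4Jp)^{-1/(J-1)}\rfloor$. For small $c$ we have $q\ge4J$, $\log q=\Omega(\log(1/p))$ and $2pN\le u=O(pN)$. The domain $\mathcal D$ fits in $[M]$, and the union has at most $N$ elements.

Reduce the failure probability to $\gamma/10$ by Lemma 1. Apply Theorem 3 to the resulting scheme with $\theta=8\delta/\gamma$. This value is admissible for small $c$ because $\delta^2u\ge2N/m$. Let $\mathcal E$ be the event that the estimate exceeds $(1+3\delta)u$.

Under $\mu_0$, we have $|T-u|\le\delta u$ except with probability $1/(\delta^2u)\le\gamma/10$. In that case $T\ge pN$, and a correct estimate is at most $(1+\delta)^2u$. So $\mathcal E$ has probability at most $\gamma/5$.

Under $\mu$, we have $T\ge(1+8\delta)u$ with probability at least $\gamma$. A correct estimate is then at least $(1-\delta)(1+8\delta)u>(1+3\delta)u$. So $\mathcal E$ has probability at least $0.9\gamma$.

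Thus $\tau\ge\gamma/2$, and Theorem 3(c) gives
$$s=\Omega\big(n\log q\cdot(\delta^2u)^{-1/J}R^{-(1-1/J)}\big).$$
Substituting $n=\Theta(N)$ and $\delta^2u=\Theta(N/m)$ completes the proof. □

Suppose also that $M\le Np^{-O(1)}$. For $\ell=0$, Theorem 1 then matches this bound in $N$, $\delta$ and $p$ together, including the logarithm. For $2^\ell\le N/m$, Theorem 2 matches it using $\lceil\log\kappa\rceil$ further seed bits.

### 4.3 General Set Expressions

**THEOREM 5.** *For every $J$ there is $c>0$ with the following property. Let $\mathcal S$ have degree $d\ge2$. If $\delta,p\le c$, $\delta^2N\ge1/c$ and $M\ge N$, then every accurate scheme for $\mathcal S$ with $\ell$ shared bits has*
$$s\ge c\,\delta^{-2/d}(N/2^\ell)^{1-1/d}.$$

PROOF. Choose $A$ with $|A|=d$ and $\beta_A\neq0$. Leave the streams outside $A$ empty, so that the collector can simulate their nodes. Give the nodes in $A$ words with $q=4d$ and $n=\lfloor N/q\rfloor$. Then $|\mathcal D|\le N$ and $u=\Theta(N)$. Reduce the failure probability to $\gamma/10$, and apply Theorem 3 with $\theta=8\delta N/(\gamma u)=\Theta(\delta)$.

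Let $u'$ be the mean of $|\mathcal S|$ under $\mu_0$. Since $\beta_A\ne0$, some membership pattern on $A$ places an element in $\mathcal S$. Each element of $\mathcal D$ has that pattern with probability at least $q^{-d}$, so $u'\ge u$. By Equation 1,
$$|\mathcal S|-u'=\beta_A(T-u)+Z,$$
where $Z$ is a combination of centered intersection sizes of fewer than $d$ streams. By Theorem 3(a), each of these sizes has the same binomial law under $\mu$ as under $\mu_0$. Hence $\|Z\|_2=O(\sqrt N)$ under both laws.

Now apply Chebyshev's inequality with $c$ small. Under $\mu_0$, the distance from $|\mathcal S|$ to $u'$ is at most $\delta N$, except with probability $\gamma/10$. Under $\mu$, since $|\beta_A|\ge1$, this distance lies between $7\delta N$ and $C\delta N$ with probability at least $0.9\gamma$. In both cases $|\mathcal S|\ge u-C\delta N\ge pN$, and a correct estimate is within $\delta N$ of $|\mathcal S|$.

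The estimate is therefore more than $2\delta N$ from $u'$ with probability at most $\gamma/5$ under $\mu_0$, and at least $0.8\gamma$ under $\mu$. Thus $\tau\ge\gamma/2$, and Theorem 3(c) gives the bound. □

Theorems 2 and 5 together give the following.

**COROLLARY 1.** *Fix an expression of degree $d\ge2$, and fix $\delta,p\le c$. For $N\le M=O(N)$ and every $\ell\ge0$, the least memory of an accurate scheme is*
$$\Theta\big(1+(N/2^\ell)^{1-1/d}\big),$$
*with constants independent of $N$ and $\ell$.*

## 5. COMPARISONS WITH EXISTING RESULTS

### 5.1 Earlier Lower Bounds and Techniques

Pagh, Stöckel and Woodruff [19] proved lower bounds for intersection summaries that may use a common hash function. Such bounds cannot measure the cost of losing it.

Without shared randomness, Newman and Szegedy [18] and Babai and Kimmel [4] proved the square-root bound for equality. It transfers to intersection estimation through an error-correcting code. Fischer, Oshman and Zwick [11] showed that, for any number of parties, private-coin complexity is at least of the order of the square root of deterministic complexity. For fixed $J$ and $M=O(N)$, this cannot exceed $O(\sqrt N)$.

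Montealegre, Rapaport and Valenzuela [16] recently proved multiparty lower bounds, even for quantum messages, for a search problem. Their collector must output an index together with the parties' bits at that index. A cardinality estimator need not identify any element, so their argument does not apply to it.

Several ingredients of our proof have earlier sources:

- Repeating a party's message is the idea behind [4]. Bottesch, Gavinsky and Klauck [5] condition on repeated messages to make two parties' messages nearly independent. This is the closest precursor of our rehearsals.
- Acharya, Canonne and Tyagi [2] choose perturbations to which given private-coin channels are insensitive. The effect of a short shared seed on distribution testing is studied in [1].
- Revealing random coordinates to reduce covariance is known as pinning or correlation rounding [20]. A related covariance bound for Gaussian observations appears in [9].
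- Random linear reweighting of a measure is the basic step of localization schemes [7].

Our addition is to couple such reweightings across $d$ nodes so that only the product of all $d$ residuals survives. Each node then contributes a factor $1/k$ to the Fisher information.

### 5.2 Performance Comparison

Table 1 lists several cases of Corollary 1. The first three expressions are examples from [6], where all three need the same number of buckets. The last row shows that the exponent depends on the degree and not on the number of streams.

| Expression | Degree | Unlimited shared seed | No shared seed |
|---|---|---|---|
| $\mathcal T_1\cap\mathcal T_2$ | 2 | $\Theta(1)$ | $\Theta(N^{1/2})$ |
| $(\mathcal T_1\cap\mathcal T_2)\setminus\mathcal T_3$ | 3 | $\Theta(1)$ | $\Theta(N^{2/3})$ |
| $\mathcal T_1\setminus((\mathcal T_2\cap\mathcal T_3)\cup\mathcal T_4)$ | 4 | $\Theta(1)$ | $\Theta(N^{3/4})$ |
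| $\mathcal T_1\cup\dots\cup\mathcal T_J$ | $J$ | $\Theta(1)$ | $\Theta(N^{1-1/J})$ |
| $(\mathcal T_1\cup\mathcal T_2\cup\mathcal T_3)\setminus(\mathcal T_1\cap\mathcal T_2\cap\mathcal T_3)$ | 2 | $\Theta(1)$ | $\Theta(N^{1/2})$ |

**Table 1:** Optimal bits per stream for fixed small $\delta$ and $p$, with $M=N$ known in advance.

The proof of Theorem 4 uses only the ability to distinguish $T\le(1+\delta)u$ from $T\ge(1+8\delta)u$. For fixed small $\delta$ and $p$, this is a promise decision problem on $O(N)$-bit inputs. It costs $O(1)$ bits with public coins and $\Omega(N^{1-1/J})$ bits with private coins.

No problem with $O(N)$-bit inputs and constant public-coin cost has a larger gap, by the usual grid argument. Reduce the number of seeds to $O(N)$ as in [17], and arrange them in a $J$-dimensional grid. Node $j$ chooses the $j$th coordinate at random and sends its message for every seed with that coordinate. The $J$ choices determine one uniform seed for which all messages are available.

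Finally, the bound on $\delta$ in Theorem 5 must depend on $J$. Linial and Nisan [14] showed that the size of a union of $J$ sets is approximated, to any fixed relative error, by a linear combination of the sizes of intersections of $r=O(\sqrt J)$ or fewer sets. Using this combination in the second estimator of Theorem 1 takes $O(N^{1-1/r})$ bits for fixed $\delta,p$ and $M=O(N)$. For large $J$ we have $r<J$.

## 6. CONCLUSION

The proportional-union method handles all expressions at the same cost because its nodes share a hash function. We have shown that, for fixed small $\delta$ and $p$ on a domain of size $\Theta(N)$, removing this assumption raises the cost of an expression of degree $d\ge2$ to $\Theta(N^{1-1/d})$ bits, which independent sampling attains. Sharing $\ell$ random bits has the same effect as dividing $N$ by $2^\ell$. Two questions remain open: the exact dependence on very large domains, and whether approximate degree determines the exponent at larger errors.

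## 7. APPENDIX

### 7.1 Proof of Lemma 1

For every $\lambda>0$ there are arbitrarily large $D$ such that, for every $R$, some $D$-regular multigraph on $[R]$ has a random walk operator of norm at most $\lambda$ on functions of mean zero. Powers of constant-degree expanders have this property [13]. Run $D$ copies of the scheme, with the neighbors of $\omega$ as seeds and with fresh private randomness. Return the median estimate.

Fix an input. The average failure probability of the $D$ seeds, as a function of $\omega$, has mean at most $1/3$ and variance at most $\lambda^2$. It exceeds $5/12$ with probability at most $144\lambda^2$. Otherwise, since the copies are independent given $\omega$, Hoeffding's inequality shows that at least half of them fail with probability at most $e^{-D/72}$. Choose $\lambda$ small and $D$ large. □

### 7.2 Proof of Theorem 2

Let $\alpha=\min\{1,C(m/N+\kappa/R)\}$ with $C$ large. We claim that there are sets $F_1,\dots,F_R\subseteq[M]$ such that every $\mathcal A\subseteq[M]$ with $|\mathcal A|\ge pN$ satisfies
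$$\big||\mathcal A\cap F_w|-\alpha|\mathcal A|\big|\le\delta\alpha|\mathcal A|/3\tag{3}$$
for all but $R/20$ values of $w$.

This is trivial if $\alpha=1$. Otherwise, put each element in each $F_w$ independently with probability $\alpha$. Fix $\mathcal A$ of size $r\ge pN$, and note that $\delta^2\alpha r\ge C$. By the Chernoff bound, Equation 3 fails for a given $w$ with probability at most $2e^{-\delta^2\alpha r/27}$. It fails for more than $R/20$ values with probability at most
$$2^R\big(2e^{-\delta^2\alpha r/27}\big)^{R/20}\le e^{-R\delta^2\alpha r/1000}\le\big(3eM/(pN)\big)^{-r}.$$
There are at most $(eM/(pN))^r$ sets of size $r$, and $\sum_{r\ge1}3^{-r}<1$. The claim follows. Fix such sets as part of the scheme.

The nodes discard all elements outside $F_\omega$. Apply Equation 3 to $\mathcal S$, to $[M]$, and to a set of size $N$ that contains the union. Except with probability $3/20$, the restricted domain has at most $2\alpha M$ elements, the restricted union has at most $2\alpha N$, and $|\mathcal S\cap F_\omega|$ is within relative error $\delta/3$ of $\alpha|\mathcal S|$.

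Run the scheme of Theorem 1 with these size bounds, proportion $p/4$ and error $\delta/3$, and divide its answer by $\alpha$. The relative error is at most $\delta$ except with probability $1/4$. Finally, $\alpha N=O(\tilde N)$. □

### 7.3 Proof of Lemma 3

Omit the index $j$. Generate $\mathcal I$ and $k$ runs. Let $\bar X_g$ be the conditional mean of $X$ given $\mathcal I$, the revealed letters and the first $g$ records. Then $\bar X_0,\dots,\bar X_k,X$ is a martingale.

A further run with a uniform seed is distributed as the next record. Since the number of records in $G$ is uniform, orthogonality of martingale increments gives, for every vector $y$,
$$y^{\mathsf T}\bar Ky=\frac1k\sum_{g=0}^{k-1}\mathrm E\langle y,\bar X_{g+1}-\bar X_g\rangle^2\le\frac1k\,\mathrm E\langle y,X-\bar X_0\rangle^2 .$$
The vector $\tilde X(i,v)=\eta^{-1}1_{\{i\in\mathcal I\}}X(i,v)$ is determined by $\mathcal I$ and the revealed letters. The conditional mean minimizes squared error, so
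$$\mathrm E\langle y,X-\bar X_0\rangle^2\le\mathrm E\langle y,X-\tilde X\rangle^2=(\eta^{-1}-1)\sum_i\mathrm E\,y(i,x(i))^2\le\eta^{-1}y^{\mathsf T}\Lambda y.\qquad\square$$

### 7.4 Proof of Lemma 4

Consider one node and omit its index. Write $\mathrm{KL}(\nu)$ for the relative entropy of $\nu$ from the uniform distribution on the same set. Let $U\in\mathbb R^{\mathcal D}$ have all entries $1/q$. By Lemma 2, $\mathrm{KL}(\pi)\le\eta n$.

*The rehearsal predicts little.* The set $\mathcal I$, the number of runs and their randomness are independent of $x$. The letters and sketches carry at most $\eta n\ln q+(k-1)s\ln2\le2\eta n\ln q$ nats. The posterior $\pi_G$ of $x$ therefore satisfies
$$\mathrm E\,\mathrm{KL}(\pi_G)=\mathrm{KL}(\pi)+I(x;G)\le3\eta n\ln q .$$
Let $\psi(z)=z\ln z-z+1$. The ratio
$$\frac{\psi(z)}{(z-1)^2}=\int_0^1\frac{1-y}{1+y(z-1)}\,dy$$
is decreasing in $z$, so on $[0,q]$ it is at least $(\ln q-1)/q$. Since $q\ge8$, every distribution $\nu$ on $[q]$ has
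$$\mathrm{KL}(\nu)=\frac1q\sum_v\psi(q\nu(v))\ge\frac{\ln q}2\sum_v(\nu(v)-1/q)^2 .$$
The relative entropies of the $n$ marginals of $\pi_G$ sum to at most $\mathrm{KL}(\pi_G)$. Hence
$$\mathrm E\|\mathrm E[X\mid G]-U\|^2\le6\eta n.\tag{4}$$

*The residual varies in most directions.* Marton's inequality [15] states that $x\sim\pi$ can be coupled with a uniform word $x'$ at expected Hamming distance at most $\sqrt{n\,\mathrm{KL}(\pi)/2}$. Their indicator vectors then satisfy $\mathrm E\|X-X'\|^2\le\sqrt{2\eta}\,n$. Put $H'=X'-U$. With Equation 4,
$$\mathrm E\|H-H'\|^2\le2\sqrt{2\eta}\,n+12\eta n\le15\sqrt\eta\,n.\tag{5}$$

Let $\mathcal V_0$ be the space of vectors that sum to zero on every block. It has codimension $n$, and $\|\langle y,H'\rangle\|_2=q^{-1/2}$ for unit $y\in\mathcal V_0$. Let $\mathcal V$ be spanned by the eigenvectors of $\Sigma$ with eigenvalue below $1/(4q)$. For unit $y\in\mathcal V\cap\mathcal V_0$, the triangle inequality gives $\mathrm E\langle y,H-H'\rangle^2\ge1/(4q)$. Summing over an orthonormal basis of $\mathcal V\cap\mathcal V_0$ and using Equation 5, we obtain
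$$\dim\mathcal V\le n+60\sqrt\eta\,nq\le nq/(2d).$$

*Combining the nodes.* Let $\Pi_j$ be the orthogonal projection onto the space $\mathcal V$ of node $j$. Then $\Sigma_j\succeq(\mathrm{Id}-\Pi_j)/(4q)$. Projections on different tensor factors commute, so
$$\bigotimes_j(\mathrm{Id}-\Pi_j)\succeq\mathrm{Id}-\sum_j\mathrm{Id}\otimes\dots\otimes\Pi_j\otimes\dots\otimes\mathrm{Id}.$$
We have $\Phi(\mathrm{Id},\dots,\mathrm{Id})=nq$. Because $d\ge2$, we also have $\Phi(\mathrm{Id},\dots,\Pi_j,\dots,\mathrm{Id})=\mathrm{tr}\,\Pi_j$. Therefore
$$\Phi(\Sigma_1,\dots,\Sigma_d)\ge(4q)^{-d}\Big(nq-\sum_j\mathrm{tr}\,\Pi_j\Big)\ge(4q)^{-d}\,\frac{nq}2=\frac{4^{-d}u}2.\qquad\square$$

### 7.5 Proof of Lemma 5

Put $z_t=\sqrt u+C_0tu/n$, which is at most $u$ in the stated range. We prove $\mathrm E_t(T-u)^2\le z_t^2$ by induction. It holds at $t=0$, where $T$ is binomial. Assume it at time $t$, and take all norms under $\mathrm E_t$.

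The rehearsals determine
$$\tilde T=\eta^{-d}\,\big|\{i\in\mathcal I_1\cap\dots\cap\mathcal I_d:\ x_1(i)=\dots=x_d(i)\}\big|.$$
Given the words, $\eta^d\tilde T$ is binomial with parameters $T$ and $\eta^d$, so its fourth central moment is at most $3T^2+T\le4T^2$. Put $Z=T-\tilde T$. Since $\|T\|_2\le2u$, we get $\|Z\|_4\le2\eta^{-d}\sqrt u$.

Let $\mathsf E_j$ be conditional expectation given the state, all rehearsals, and all words other than $x_j$. By independence of the nodes given the state, $W=\prod_j(\mathrm{Id}-\mathsf E_j)T$. Each $\mathsf E_j$ fixes $\tilde T$, so also $W=\prod_j(\mathrm{Id}-\mathsf E_j)Z$. Conditional expectations are contractions, and hence $\|W\|_4\le2^d\|Z\|_4$.

Given the state and the rehearsals, $W$ has mean zero. Thus $\mathrm E_t[(\tilde T-u)^2W]=0$. Since $(T-u)^2-(\tilde T-u)^2=2(T-u)Z-Z^2$, Equation 2 and Hölder's inequality give
$$\begin{aligned}
\mathrm E_{t+1}(T-u)^2-\mathrm E_t(T-u)^2&=\frac{\mathrm E_t[(2(T-u)Z-Z^2)W]}{2^dn}\\
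&\le\frac{2z_t\|Z\|_4^2+\|Z\|_4^3}{n}\le\frac{2C_0z_tu}n .
\end{aligned}$$
It follows that $\mathrm E_{t+1}(T-u)^2\le(z_t+C_0u/n)^2=z_{t+1}^2$. □
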